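\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Filtering of Single-Use Floating-Point Sums:\\
Polynomial Time for Any Fixed Number of Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint solvers for program verification usually filter floating-point path conditions one operation at a time. Optimal filters are known for a single addition, but on a sum of four terms they can all fail to notice that a path is infeasible. In this paper we show that a whole sum can be solved exactly. We consider expressions made of IEEE~754 additions and subtractions in one binary format, evaluated without overflow. Each input occurs once and ranges over an interval, and each intermediate result may be required to lie in a given union of intervals. The number of \emph{lanes} is the number of operations whose operands are both inputs, so that a left-to-right sum of any length has one lane. For $k$ lanes and a description of $N$ bits, format included, we decide feasibility, find a solution and compute optimal bounds for every variable in time $N^{O(k)}$. Subnormals and all rounding directions are covered. Under the Exponential Time Hypothesis the exponent must grow linearly with $k$, and for pairwise summation feasibility is NP-complete. The algorithm rests on a relational form of the property of floating-point addition identified by Marre and Michel.

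\medskip\noindent
\emph{Key words:} floating-point numbers; constraint solving; test data generation; summation; computational complexity
\end{abstract}

\section{Introduction}

Numerical and control programs often accumulate floating-point values in a loop and branch on the running total. To test such a program, one chooses a path through the loop and looks for inputs that follow it. To certify it, one proves that some paths cannot be followed at all. Both tasks call for solving a system of constraints in which every addition is rounded.

The standard technique attaches an interval to each variable and narrows these intervals one operation at a time \citep{Michel02,Botella06}. \citet{MarreM10} observed that the binary representation of a sum bounds its operands. \citet{Bagnara13}, whose paper is our starting point, corrected and generalized this idea under the name of \emph{filtering by maximum ULP}. They were motivated by loop-iterating paths, and they noted that optimal projections were generally unavailable beyond monotonic functions of one argument. For one addition this gap has since been closed by \citet{GalloisWong20} and \citet{Andrlon19}. Their results leave two questions open:
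\begin{enumerate}
\item Can the feasibility of a path through $n$ additions be decided in time polynomial in $n$ and in the width of the format?
\item Can optimal bounds be computed for the path as a whole?
\end{enumerate}
Over the reals these questions are easy when each input occurs once, because interval evaluation then gives the exact range \citep{Moore66}. Over the floats the range has holes, and the holes decide feasibility.

\subsection{An Infeasible Path That Defeats Local Interval Filters}

\begin{example}\label{ex:parity}
Consider the following single-precision code, where $x_1,x_3\in[23\cdot10^6,25\cdot10^6]$ and $x_2\in[-25\cdot10^6,-23\cdot10^6]$.
\begin{verbatim}
    s1 = -12000000.0F + x1;
    s2 = s1 + x2;
    s3 = s2 + x3;
    if (s3 == 12000001.0F) ...
\end{verbatim}
The inputs exceed $2^{24}$ in magnitude, so they are even integers. The partial sums stay below $2^{24}$ in magnitude, so they are exact. Hence $s_3$ is even and the branch is dead, although it is feasible over the reals. Interval filtering stops at
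\[
s_1\in[11\,000\,000,\ 13\,000\,000],\qquad s_2\in[-12\,999\,999,\ -10\,999\,999].
\]
Here every bound belongs to a solution of each operation in which its variable occurs. In the middle operation, for instance, the bounds of $s_1$ and $x_2$ are supported by $s_2=-12\,000\,000$, and those of $s_2$ by $s_1=12\,000\,001$. Thus no correct interval filter for a single operation can remove another value.
\end{example}

\subsection{Contribution and Plan of the Paper}

We answer both questions positively for \emph{sum constraints} (Definition~\ref{def:sum}). These are trees of additions and subtractions in one binary format, without overflow. Their inputs occur once and range over intervals, and their intermediate results may be guarded by unions of intervals. Let $N$ be the size of the constraint in bits, and let $k$ be its number of lanes, that is, of operations whose operands are both inputs. Our contributions are:
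\begin{enumerate}
\item an algorithm that decides feasibility, finds a solution and computes the optimal interval of every variable in time $N^{O(k)}$ (Theorem~\ref{thm:main}), which is polynomial for left-to-right sums and for vectorized sums of fixed vector width;
\item an exact description of the range of the sum by a nondeterministic automaton whose size, for fixed $k$, is polynomial in $N$ and in the number of exponents of the format (Theorem~\ref{thm:range});
\item a proof that, under the Exponential Time Hypothesis, the exponent must be linear in $k$ (Theorem~\ref{thm:eth});
\item a proof that feasibility is NP-complete for pairwise summation (Theorem~\ref{thm:pairwise}).
\end{enumerate}
The format is part of the input throughout. Otherwise, enumerating all its values would count as constant time.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:background} defines the problem and recalls the tools we use. Section~\ref{sec:main} develops the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} reviews related work, and Section~\ref{sec:conclusion} concludes. Two technical proofs are deferred to the Appendix.

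\section{Preliminaries}\label{sec:prelim}

\subsection{IEEE 754}

A binary format has a precision $p\ge2$ and exponent limits $e_{\min}\le e_{\max}$. Put $E=e_{\max}-e_{\min}$. We take the smallest positive subnormal as the unit and identify the two zeros. The finite floats are then the integers
\[
\F=\{\,a2^e \mid a,e\in\Z,\ |a|<2^p,\ 0\le e\le E\,\}.
\]
If $r$ is one of the five rounding directions, $[t]_r$ is the rounding of $t$ as if there were no largest exponent. An operation \emph{overflows} when this value is not in $\F$. Every direction is monotone.

The \emph{boundaries} are $0$ and the numbers $\pm2^e$ with $p\le e\le p+E$. They divide $(-2^{p+E},2^{p+E})$ into \emph{zones}: each boundary in this range is a zone, and so is each open interval between consecutive boundaries. The \emph{ulp} of a zone, and of its elements $t$, is $g=1$ if $|t|<2^p$, and $g=2^{e+1-p}$ if $2^p\le 2^e\le|t|<2^{e+1}$. The floats of the zone are the multiples of $g$ that it contains.

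Fix a zone with ulp $g$ and a direction $r$. The reals that round to a float $c$ of the zone form a set $c+I(c)$, where
\begin{equation}\label{eq:I}
I(c)\subseteq(-g,g)\ \text{ is an interval with endpoints in }(g/4)\Z .
\end{equation}
Moreover, $I(c)$ depends only on the parity of $c/g$. We use this parity to extend $I$ to all of $g\Z$. For a one-point zone, both parities get the same interval.

\subsection{Notation}

A \emph{float interval} is the nonempty set of floats between two given floats. For binary relations, $\rho;\sigma$ means $\rho$ followed by $\sigma$, and $\rho(A)$ is the image of $A$. An empty composition is the identity.

A \emph{scale} is a power of two $\gamma\ge1$. The \emph{code} of $t\in\R$ at scale $\gamma$ is
\[
q_\gamma(t)=\lfloor t/\gamma\rfloor+\lceil t/\gamma\rceil .
\]
The sets on which $q_\gamma$ takes a given value are the \emph{$\gamma$-cells}. They are the single multiples of $\gamma$ and the open intervals between consecutive multiples. We have
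\begin{equation}\label{eq:q}
|q_\gamma(t)-2t/\gamma|<1,\qquad q_\gamma(t+8\gamma)=q_\gamma(t)+16,\qquad q_{2\gamma}(t)=q_4(q_\gamma(t)).
\end{equation}
For $\rho\subseteq\R^2$ we write $\langle\rho\rangle_\gamma=\{(q_\gamma(u),q_\gamma(v))\mid(u,v)\in\rho\}$. A \emph{run} is a set of integers of the form $\{b,b+16,\dots,b+16h\}$ with $h\ge0$. Every finite set of integers is the disjoint union of its maximal runs.

\section{Background on Constraints over Floating-Point Sums}\label{sec:background}

\subsection{Sum Constraints and Optimal Filtering}

\begin{definition}\label{def:sum}
A \emph{sum constraint} consists of a format and a binary tree with at least two leaves. Each leaf is a distinct variable with a float interval; constants are one-point intervals. Each inner node is an addition $\oplus$ or a subtraction $\ominus$, with a rounding direction and a \emph{guard}, which is a finite union of float intervals. A \emph{solution} gives each leaf a value in its interval so that every inner node evaluates, without overflow, to a value in its guard.

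The number of \emph{lanes} is the number of inner nodes whose children are both leaves. The \emph{size} $N$ is the length of the description, where $E$ is written in binary and a float is written as a sign, a $p$-bit significand and a binary exponent.
\end{definition}

A guard can express any Boolean combination of comparisons with constants. A left-to-right sum has one lane. A vectorized sum that builds $k$ partial sums from left to right and then combines them has $k$ lanes. A pairwise sum, whose tree is complete, has one lane for every two leaves.

The \emph{optimal interval} of a node is the smallest float interval that contains its values in all solutions.

Subtractions can be removed by pushing signs to the leaves. Negating a subtree mirrors its intervals and guards and exchanges upward with downward rounding. In Section~\ref{sec:main} we therefore assume that all operations are additions.

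\subsection{The Marre--Michel Property}

For a nonzero float $z$, \citet{MarreM10} bound the solutions of $z=x\ominus y$ in terms of the lowest nonzero bit of $z$. The reason is that two operands much larger than $z$ both lie on a coarse grid, and so does their difference. We use the same fact symmetrically: of the three numbers in an addition, at most one has an ulp much smaller than the largest of the three ulps. Proposition~\ref{prop:add} proves the form that we need.

\subsection{Automata for Sets of Integers}

Let $L=p+E+3$. An \emph{automaton} is a nondeterministic finite automaton that reads $L$-bit two's complement integers, least significant bit first. It reads the components of a tuple in parallel. We use the following standard facts \citep[see][]{BoudetC96}. Union adds sizes, intersection multiplies them, and projection does not increase them. These operations and the emptiness test take polynomial time. A linear inequality in at most three variables with coefficients $\pm1$ has an automaton of size $O(L)$. So does a congruence that fixes one variable modulo a power of two.

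\begin{lemma}\label{lem:basic}
Automata for the intervals and guards of a sum constraint, and for the relation $c=[a+b]_r$ on $\F$, can be built in time polynomial in $N+E$.
\end{lemma}
\begin{proof}
The part of a float interval that lies in one zone is described by two inequalities and a congruence. For the relation, take the union over the zone of $c$ and the parity of $c/g$. In each case $a+b-c\in I(c)$ is a pair of linear inequalities.
\end{proof}

Composing these automata along a sum multiplies their sizes, which is exponential in the number of terms. The next section avoids this.

\section{Exact Filtering of Sum Constraints}\label{sec:main}

\subsection{Motivating Example}

Example~\ref{ex:parity} suggests replacing intervals with unions of arithmetic progressions. That is not enough, even for one lane.

\begin{example}\label{ex:cantor}
Let $h=\lfloor(p-1)/2\rfloor$ and start from $0$. For $j=h-1,\dots,0$, add an input from the two-element float interval $[2^{p-1}4^j,(2^{p-1}+1)4^j]$, and then subtract $2^{p-1}4^j$. All operations are exact. The range consists of the $2^h$ numbers whose $h$ digits in base $4$ are $0$ or $1$. No three of them are in arithmetic progression, so an exact description needs at least $2^{h-1}$ progressions.
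\end{example}

This set does have a small automaton, and we will show that this is always so for one lane. We first freeze the zones of the partial sums. Each addition then becomes a periodic relation that is blind to small details (Section~\ref{sec:regular}), and any composition of such relations has a small automaton (Section~\ref{sec:compose}). We then show that the values at which the zones or guards can come into play form only a few progressions, from which the computation can be restarted (Section~\ref{sec:chains}).

\subsection{Additions as Regular Relations}\label{sec:regular}

\begin{definition}
Let $\rho\subseteq\R^2$ be a relation on which $v-u$ is bounded. It is \emph{regular}, with scale $\gamma$ and \emph{center} $m$, if the following hold. We call $v-u-m$ the \emph{excess} of $(u,v)$.
\begin{itemize}
\item[(R1)] Whether $(u,v)\in\rho$ depends only on $q_\gamma(u)$ and $q_\gamma(v)$.
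\item[(R2)] $(u,v)\in\rho$ if and only if $(u+8\gamma,v+8\gamma)\in\rho$.
\item[(R3)] If $(u,v)\in\rho$ has excess at least $16\gamma$, then $(u,v-8\gamma)\in\rho$. If it has excess at most $-16\gamma$, then $(u,v+8\gamma)\in\rho$.
\end{itemize}
\end{definition}

If a relation $\pi$ satisfies (R2) at scale $\gamma$, then $\langle\pi\rangle_\gamma$ is invariant under adding $(16,16)$. It is thus determined by its \emph{rows} $\{b\mid(a,b)\in\langle\pi\rangle_\gamma\}$ for $0\le a<16$. The \emph{table} of $\pi$ at scale $\gamma$ lists the maximal runs of these sixteen rows. A regular relation is given by its scale, its center and its table at that scale. By (R2) and (R3), its inverse is regular with the same scale and center $-m$. The table of the inverse is obtained by reflecting each run.

\begin{proposition}\label{prop:add}
Let $Z,Z'$ be zones with ulps $g,g'$, and put $\gamma=\max(1,g/4,g'/4)$. Let $W$ be a float interval, $m$ its element of least magnitude, and $r$ a rounding direction. In time polynomial in $L$ one can compute a regular relation $\rho$, with scale $\gamma$ and center $m$, such that:
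\begin{enumerate}
\item if $(u,v)\in\rho$, then $v$ is a multiple of both $g'$ and $\gamma$;
\item for floats $u\in Z$ and $v\in Z'$, we have $(u,v)\in\rho$ if and only if $v=[u+w]_r$ for some $w\in W$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I$ be the function of~\eqref{eq:I} for $Z'$ and $r$. Let $\hat u=\gamma q_\gamma(u)/2$ be the midpoint of the $\gamma$-cell of $u$. Define $(u,v)\in\rho$ by
\[
v\in g'\Z\cap\gamma\Z\quad\text{and}\quad \hat u+w-v\in I(v)\ \text{ for some }w\in W\text{ with }|w|<2^{p+3}\gamma .
\]
Item 1 is immediate. So is (R1), since a multiple of $\gamma$ is a cell by itself. Property (R2) holds because $2g'$ divides $8\gamma$.

For (R3), a witness $w$ satisfies $|v-u-w|<5\gamma$. An excess of at least $16\gamma$ thus gives $w-8\gamma>m$. As $m$ has least magnitude in $W$ and $w>m$, we have $m\ge0$. The ulp of $w$ divides $8\gamma$, so $w-8\gamma$ is a multiple of that ulp lying between $m$ and $w$. It is therefore a float of $W$, and it is a witness for $(u,v-8\gamma)$. Negative excess is symmetric.

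For item 2, note first that $v=[u+w]_r$ implies $|w|<|u|+|v|+g'\le2^p(g+g')\le2^{p+3}\gamma$. So the bound on $w$ loses nothing. If $g,g'\ge\gamma$, then $\hat u=u$ and $v\in\gamma\Z$, and we are done.

Otherwise one of the two ulps is $4\gamma$ and the other is at most $\gamma/2$. For $t\in\{u,\hat u\}$, one of $|t|,|v|$ is then at least $2^{p+1}\gamma$ and the other is less than $2^{p-1}\gamma$. Any float $w$ with $t+w-v\in I(v)$ satisfies
\[
|w|>(2^{p+1}-2^{p-1}-4)\gamma\ge2^{p-1}\gamma,
\]
and hence $w\in\gamma\Z$. There are two cases.
\begin{description}
\item[$g'=4\gamma$:] Here $v\in\gamma\Z$, and by~\eqref{eq:I} the interval $v-w+I(v)$ is a union of $\gamma$-cells. It contains $u$ if and only if it contains $\hat u$.
\item[$g=4\gamma$:] Here $\hat u=u$, and $u+w-v$ is a multiple of $g'$ lying in $(-g',g')$. Thus $v=u+w\in\gamma\Z$, so the requirement $v\in\gamma\Z$ loses nothing.
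\end{description}

Finally, testing a pair of codes amounts to asking whether an explicit real interval meets $W$. In row $a$ we test the $O(1)$ codes within $50$ of $a+2m/\gamma$. Beyond these, (R3) makes membership monotone in each residue class modulo $16$, so binary search finds the ends of the runs.
\end{proof}

\subsection{Composing Regular Relations}\label{sec:compose}

Let $\rho_1,\dots,\rho_\ell$ be regular relations with scales $\gamma_j$ and centers $m_j$. Put $M_j=m_1+\dots+m_j$ and $\pi=\rho_1;\dots;\rho_\ell$. A \emph{path} is a sequence $t_0,\dots,t_\ell$ with $(t_{j-1},t_j)\in\rho_j$ for each \emph{step} $j$.

\begin{lemma}\label{lem:slide}
Let $\gamma\ge\max_j\gamma_j$ be a scale. If step $j$ of a path has excess at least $16\gamma$, then subtracting $8\gamma$ from $t_j,\dots,t_\ell$ gives a path. If it has excess at most $-16\gamma$, then adding $8\gamma$ to them gives a path.
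\end{lemma}
\begin{proof}
Apply (R3) to step $j$ exactly $\gamma/\gamma_j$ times. Before each application, the excess has magnitude at least $8\gamma+8\gamma_j\ge16\gamma_j$. Then apply (R2) to the later steps.
\end{proof}

The excesses of a path add up to $t_\ell-t_0-M_\ell$. So \eqref{eq:q} and Lemma~\ref{lem:slide} give, for $\gamma\ge\max_j\gamma_j$,
\begin{equation}\label{eq:slide}
(a,b)\in\langle\pi\rangle_\gamma\ \text{ and }\ b-a-2M_\ell/\gamma\ge32\ell+2\quad\Longrightarrow\quad(a,b-16)\in\langle\pi\rangle_\gamma .
\end{equation}
The symmetric statement holds for negative differences.

\begin{lemma}\label{lem:table}
For $\ell\ge1$ and any scale $\gamma\ge\max_j\gamma_j$, the table of $\pi$ at scale $\gamma$ has $O(\ell)$ runs. It can be computed in time polynomial in $\log\gamma$ and in the length of the description of $\rho_1,\dots,\rho_\ell$.
\end{lemma}
\begin{proof}
By~\eqref{eq:slide}, every maximal run of row $a$ has an element within $32\ell+2$ of $a+2M_\ell/\gamma$. The runs are disjoint, which proves the bound.

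Two operations on tables take polynomial time. The first is doubling the scale. By~\eqref{eq:q} it applies $q_4$ to both coordinates, and $q_4$ maps a run to at most two runs. The second is composing two tables of the same scale. A run $\{b+16i\mid0\le i\le h\}$ in row $a$ of the first table and a run $\{c+16i\mid0\le i\le h'\}$ in row $b$ of the second contribute $\{c+16i\mid0\le i\le h+h'\}$ to row $a$. After either operation we merge the runs into maximal ones.

Now choose $j$ with $\gamma_j$ largest, and write $\pi=\alpha;\rho_j;\beta$. Property (R1) of $\rho_j$ gives
\[
\langle\pi\rangle_{\gamma_j}=\langle\alpha\rangle_{\gamma_j};\langle\rho_j\rangle_{\gamma_j};\langle\beta\rangle_{\gamma_j}.
\]
Compute the two outer tables recursively, compose, and double the scale up to $\gamma$. There are $O(\ell)$ calls, and each returns $O(\ell)$ runs.
\end{proof}

A table describes $\pi$ only at a coarse scale. The next result recovers it exactly.

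\begin{proposition}\label{prop:automaton}
Let $\ell\le n$, and let $\rho_1,\dots,\rho_\ell$ have scales at most $2^E$ and descriptions of $O(L)$ bits each. An automaton for the pairs of $L$-bit integers in $\pi$ can be built in time polynomial in $n$ and $L$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:automaton}.
\end{proof}

\subsection{Filtering along a Chain}\label{sec:chains}

A \emph{chain} consists of a set $S_0\subseteq\F$, given by an automaton, and of conditions
\[
s_0\in S_0,\qquad s_i=[s_{i-1}+w_i]_{r_i},\quad w_i\in W_i,\quad s_i\in D_i\qquad(1\le i\le n),
\]
where the $W_i$ are float intervals and the $D_i$ are guards taken from a sum constraint of size $N$. Put $D_0=\F$. An \emph{execution} of length $i$ is a sequence $s_0,\dots,s_i$ that satisfies these conditions up to index $i$. Let $S_i$ be the set of last values of such executions.

Let $m_i$ be the element of least magnitude of $W_i$, and put $M_i=m_1+\dots+m_i$. The \emph{position} of a value $s$ at time $i$ is $s-M_i$. With this convention, the excess of a step is the change of position. Let $\Theta$ consist of the positions at time $i$ of all boundaries and of all endpoints of the intervals of $D_i$, for $0\le i\le n$.

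We partition the integers between $\min\Theta$ and $\max\Theta$ into \emph{tiles}. Each point of $\Theta$ is a tile. The integers strictly between two consecutive points of $\Theta$ are split at the midpoint, and each half is grouped by the value of $\lfloor\log_2\operatorname{dist}(\cdot,\Theta)\rfloor$. The number of tiles is polynomial in $N+E$, and every tile $T$ satisfies
\begin{equation}\label{eq:tile}
\max T-\min T\le d(T),\qquad\text{where }d(T)=\operatorname{dist}(T,\Theta).
\end{equation}

A tile $T$ is \emph{admissible at time $i$} if $T+M_i$ lies in the real hull of an interval of $D_i$. The position of any element of $D_i$ lies in such a tile. In this case $T+M_i$ lies in one zone, and every real at distance less than $d(T)$ from $T+M_i$ lies in the same zone and the same hull. If $T'$ is admissible at time $i-1$ and $T$ at time $i$, let $\rho_i^{T',T}$ be the relation of Proposition~\ref{prop:add} for the two zones, $W_i$ and $r_i$.

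\begin{definition}
Step $i$ is \emph{quiet on $T$} if $T$ is admissible at times $i-1$ and $i$, and the scale $\gamma$ of $\rho_i^{T,T}$ satisfies $16n\gamma\le d(T)$. Step $i$ of an execution is a \emph{break} unless the positions of $s_{i-1}$ and $s_i$ lie in one tile on which step $i$ is quiet.

For $i\ge1$, $A_i(T)$ is the set of values $s_i\in T+M_i$ that end an execution whose step $i$ is a break. We put $A_0(T)=S_0\cap T$.
\end{definition}

The first lemma says that zones and guards can be ignored after the last break.

\begin{lemma}\label{lem:decompose}
For every $i$ and every tile $T$,
\[
S_i\cap(T+M_i)=\bigcup_h\ \bigl(\rho_{h+1}^{T,T};\dots;\rho_i^{T,T}\bigr)\bigl(A_h(T)\bigr)\cap(T+M_i),
\]
where $h$ ranges over the indices $0\le h\le i$ such that steps $h+1,\dots,i$ are quiet on $T$.
\end{lemma}
\begin{proof}
For the inclusion from left to right, let $h$ be the last break of the execution, or $0$ if there is none, and apply Proposition~\ref{prop:add}.

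For the converse, the case $h=i$ is clear. Let $h<i$, and take a path $t_h,\dots,t_i$ with $t_h\in A_h(T)$ and $t_i\in T+M_i$. All its terms are integers. Among the paths with the same two ends, choose one that minimizes the sum of the distances from its positions to $T$. Let $\gamma$ be the largest scale of its steps.

Suppose that the position at some time $c$ is at least $\max T+16n\gamma$. Both ends have their positions in $T$, and there are at most $n$ steps. So there is a last step $a\le c$ with excess at least $16\gamma$, and a first step $b>c$ with excess at most $-16\gamma$. By these choices, the positions at times $a,\dots,b-1$ are all at least $\max T+16\gamma$. Apply Lemma~\ref{lem:slide} at step $a$ and then at step $b$. This lowers $t_a,\dots,t_{b-1}$ by $8\gamma$ and changes nothing else, contradicting minimality. Positions below $T$ are treated symmetrically.

Thus every position is at distance less than $16n\gamma\le d(T)$ from $T$. For $j>h$, the value $t_j$ therefore lies in the zone of $T+M_j$ and in the hull of an interval of $D_j$. By item 1 of Proposition~\ref{prop:add} it is a float, and so $t_j\in D_j$. By item 2, the path extends an execution that ends at $t_h$.
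\end{proof}

The second lemma says that a break leaves a simple set, however complicated $S_{i-1}$ may be.

\begin{lemma}\label{lem:break}
For $i\ge1$, the set $A_i(T)$ is a union of arithmetic progressions whose differences are powers of two. Their number is bounded by a polynomial in $N+E$ that does not depend on $S_0$. They can be computed in time polynomial in $N+E$ and in the size of an automaton for $S_{i-1}$.
\end{lemma}
\begin{proof}
If $T$ is not admissible at time $i$, the set is empty. Otherwise, by Proposition~\ref{prop:add}, it is the union of the sets
\[
Q=\rho_i^{T',T}\bigl(S_{i-1}\cap(T'+M_{i-1})\bigr)\cap(T+M_i)
\]
over the tiles $T'$ admissible at time $i-1$, with $T'=T$ omitted if step $i$ is quiet on $T$. Let $\gamma$ be the scale of $\rho_i^{T',T}$, so that $Q\subseteq\gamma\Z$.
\begin{description}
\item[$T'=T$:] By~\eqref{eq:tile}, $\max T-\min T<16n\gamma$. So $T+M_i$ contains at most $16n$ multiples of $\gamma$.
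\item[$T'$ below $T$:] Let $v\in Q$ have position at least $\min T+16\gamma$. A step that leads to $v$ from $T'+M_{i-1}$ has excess greater than $16\gamma$, so $v-8\gamma\in Q$ by (R3). Hence $Q$ is a union of progressions of difference $8\gamma$, each starting at one of the first sixteen multiples of $\gamma$ in $T+M_i$.
\item[$T'$ above $T$:] This case is symmetric.
\end{description}
Lemma~\ref{lem:basic} turns an automaton for $S_{i-1}$ into one for $Q$ in polynomial time. We test the possible starting points for membership, and find the other end of each progression by binary search.
\end{proof}

\begin{proposition}\label{prop:chain}
There is a polynomial $P$ with the following property. From an automaton of size $\sigma\ge1$ for $S_0$, one can build an automaton of size at most $\sigma P(N+E)$ for $S_n$, in time polynomial in $\sigma+N+E$.
\end{proposition}
\begin{proof}
Treat $i=1,\dots,n$ in order. Use the automaton for $S_{i-1}$ to list the progressions of every $A_i(T)$, by Lemma~\ref{lem:break}. Then build an automaton for $S_i$ afresh from Lemma~\ref{lem:decompose}, taking the union over $T$ and $h$. Each term is a projection of the intersection of three automata: one for $A_h(T)$, one from Proposition~\ref{prop:automaton}, and one for $T+M_i$. For $h\ge1$ the first is built from the list of progressions and has polynomial size. For $h=0$ its size is $\sigma$ times a polynomial. The automaton for $S_{i-1}$ is used only to compute the lists, so the sizes do not accumulate from step to step.
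\end{proof}

\subsection{Synthesis}

\begin{theorem}\label{thm:range}
Given a sum constraint of size $N$ with $k$ lanes, one can build in time $(N+E)^{O(k)}$ an automaton that accepts exactly the values taken by the root in the solutions.
\end{theorem}
\begin{proof}
Call an inner node a \emph{join} if both its children are inner nodes. There are $k-1$ joins. Every other inner node has a leaf as a child, and these nodes form at most $2k-1$ chains. Each chain starts from a leaf or from a join, and it ends at the root or just below a join.

Working upwards, we build an automaton for the values that each subtree can take while respecting its own guards. This is exact because disjoint subtrees share no variable. The starting leaves are handled by Lemma~\ref{lem:basic}. A chain multiplies the size by a polynomial, by Proposition~\ref{prop:chain}. At a join we intersect the automata of the two children with those of the addition and the guard, and project. This multiplies the two sizes and a polynomial. Altogether $O(k)$ polynomial factors arise, and the time is polynomial in their product.
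\end{proof}

The number $E$ can be exponential in $N$. The next lemma removes this dependence.

\begin{lemma}\label{lem:compress}
A sum constraint of size $N$ can be transformed in polynomial time into one with the same tree, the same precision and $E=N^{O(1)}$, which has a solution if and only if the original does.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compress}.
\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a sum constraint of size $N$ with $k$ lanes, decides in time $N^{O(k)}$ whether it has a solution. If it does, the algorithm also returns, within the same time bound, a solution and the optimal interval of every node.
\end{theorem}
\begin{proof}
To decide feasibility, apply Lemma~\ref{lem:compress} and Theorem~\ref{thm:range}, and test for emptiness. Intersecting the interval or guard of one node with a half-line either empties it or gives a sum constraint with the same tree. Binary search over the ordered floats therefore finds each optimal bound with $O(N)$ feasibility tests. To obtain a solution, fix the leaves one after another to their least feasible values.
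\end{proof}

In particular, a solver equipped with this filter never needs to backtrack on a sum constraint. It may choose the variables in any order and label each with either of its current bounds.

\section{Limits of Exact Filtering}\label{sec:lower}

Both lower bounds use only roundTiesToEven. The root is required to equal a given float, and all other guards are $\F$. In this section we change the unit so that the smallest positive float is $1/8$, and we take $E=O(p)$ large enough to exclude overflow.

We reduce from \textsc{Subset Sum}: given nonnegative integers $d_1,\dots,d_\nu$ and $0\le t\le\sum_id_i$, is $t$ the sum of a subset? This problem is NP-complete. The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. By the sparsification lemma of \citet{IPZ01} and the standard reduction from 3-SAT, ETH gives a $\delta>0$ such that \textsc{Subset Sum} on $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$.

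\subsection{The Number of Lanes}

A change of ulp lets a lane move some of its values while leaving the others fixed.

\begin{lemma}\label{lem:gadget}
Let $p\ge5$, let $\lambda\ge1$ be a power of two, and put $B=2^{p-1}\lambda$. Let $\theta\in\lambda\Z\cap[0,B]$ and $\varepsilon=\pm1$. Suppose that $s\in\lambda\Z$ and $2\lambda\le|s-\theta|\le B/4$. Adding to $s$, in this order, the four floats
\[
B-\theta,\qquad 3\varepsilon\lambda/8,\qquad 3\varepsilon\lambda/8,\qquad\theta-B
\]
gives $s+\varepsilon\lambda$ if $s<\theta$, and gives $s$ otherwise.
\end{lemma}
\begin{proof}
The first addition is exact. If $s>\theta$, its result lies inside $(B,2B)$, where the ulp is $\lambda$, and the next two terms are absorbed. If $s<\theta$, it lies inside $(B/2,B)$, where the ulp is $\lambda/2$. Each of the next two terms then moves it by $\varepsilon\lambda/2$, and it stays in that zone. The last addition is exact.
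\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that, for every $k\ge2$, feasibility of sum constraints with $k$ lanes cannot be decided in time $O(N^{ck})$.
\end{theorem}
\begin{proof}
Split the items into $k-1$ groups of at most $\lceil\nu/(k-1)\rceil$ items, and put $\mu=2^{\lceil\nu/(k-1)\rceil}$. Take the least $b\ge1$ with $\sum_id_i<2^b$, put $U=2^{b+2}$, and take the least $p$ with $2^{p-3}\ge2k\mu U$. Let $C=2^{p-1}U$, a float whose ulp is $U$.

Let $a_0,\dots,a_{\mu-1}$ list the subset sums of one group, with repetitions if necessary. We build a lane whose range is $\{iU+a_i\mid0\le i<\mu\}$. It starts with $x\ominus C$, where $x\in[C,C+(\mu-1)U]$, which has the values $iU$. All its other inputs are constants.

Treat $\lambda=2^{b-1},\dots,2,1$ in this order, and let $\beta_i$ be the bit of weight $\lambda$ in $a_i$. First add $\beta_{\mu-1}\lambda$. Then, for $j=\mu-1,\dots,1$ with $\beta_{j-1}\ne\beta_j$, apply Lemma~\ref{lem:gadget} with $\theta=jU-U/2$ and $\varepsilon=\beta_{j-1}-\beta_j$. Once $j$ has been passed, the $i$-th value has gained $\beta_{\max(i,j-1)}\lambda$ in this round. It is thus always a multiple of $\lambda$ in $[iU,iU+2^b)$, so the hypotheses of the lemma hold. At the end of the round it has gained $\beta_i\lambda$, as required.

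One more lane, $C\ominus y$ with $y\in[C,C+k\mu U]$, has the range $\{-jU\mid0\le j\le k\mu\}$. Add the $k$ lanes; these additions are exact. If the total is $t$, reduction modulo $U$ shows that the chosen subset sums add up to $t$. Conversely, if they add up to $t$, the last lane can cancel the multiples of $U$.

For fixed $k$ and items of $O(\nu)$ bits, the constraint has size $N\le\mu\,\nu^{O(1)}$. An $O(N^{ck})$ algorithm would therefore solve \textsc{Subset Sum} in time $2^{2c\nu}\nu^{O(1)}$. This contradicts ETH when $c<\delta/2$.
\end{proof}

\subsection{Pairwise Summation}

\begin{theorem}\label{thm:pairwise}
Feasibility of sum constraints is NP-complete. This remains true when the tree is a complete binary tree of additions and each leaf interval contains at most two floats.
\end{theorem}
\begin{proof}
A solution is checked by evaluating the tree. For hardness, pad the items with zeros until $\nu$ is a power of two, and choose the least $p\ge2\nu+2$ with $\sum_id_i<2^p$. Put $K=2^{2p}$, $H_i=2^{\nu+i}K$ and $C_i=2^{p-1}H_i$. For item $i$ form the block
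\[
\bigl((x_i\oplus(-C_i))\oplus(d_i\oplus0)\bigr)\oplus\bigl((y_i\oplus C_i)\oplus(0\oplus0)\bigr),
\]
where $x_i\in[C_i,C_i+H_i]$ and $y_i\in[-C_i-H_i,-C_i]$. Both intervals contain exactly two floats. Since $\pm H_i$ absorbs $d_i$, the left half has range $\{d_i,H_i\}$ and the block has range $\{0,d_i,H_i,-H_i\}$. Sum the blocks pairwise, and require the result to be $t$.

If every block takes the value $0$ or $d_i$, the additions are exact and produce precisely the subset sums. Otherwise, let $i$ be the largest index whose block is $\pm H_i$. Suppose that the sign is positive. Replace block $j$ with $-H_j$ for $j<i$, and with $-K$ for $j>i$. By monotonicity this does not increase the result. All partial sums are now multiples of $K$ of magnitude less than $2^pK$, so they are exact. The result is therefore at least
\[
H_i-\sum_{j<i}H_j-\nu K=H_1-\nu K\ge K>t .
\]
If the sign is negative, the symmetric replacement shows that the result is at most $-K$. In neither case is it $t$.
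\end{proof}

\section{Discussion}\label{sec:discussion}

The closest results concern one operation. \citet{GalloisWong20} compute optimal inverse projections of an addition. \citet{Andrlon19} obtain optimal bounds for one addition in constant time, in any radix and rounding mode. \citet{Bagnara19} give verified filters for the four arithmetic operations, including infinities and signed zeros. Example~\ref{ex:parity} shows that optimality for each operation does not yield optimality for a sum.

Linear relaxations \citep{Belaid12} and rounding-aware Taylor models \citep{Li26} do relate several operations. They are enclosures, and solvers that use them rely on search for completeness. \citet{ZhangA25} verify error bounds for networks of error-free additions by means of a sound abstraction. We know of no earlier exact algorithm for sums whose cost is polynomial both in the number of terms and in the width of the format.

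Arc consistency solves tree-shaped networks \citep{Freuder82}, but on explicit domains its cost is exponential in that width. Example~\ref{ex:cantor} shows that exact multi-intervals, even with strides, are exponential too. \citet{Bordeaux11} study the complexity of the fixpoint of bound propagation over the integers. This is a different question from feasibility, since the fixpoint in Example~\ref{ex:parity} is nonempty. The hardness result of \citet{KaoW00} concerns the choice of a summation tree, whereas our tree is given.

Several of our tools are borrowed. Automata for linear constraints are classical \citep{BoudetC96}. The code $q_\gamma$ is a form of rounding to odd \citep{BoldoM08}, and the tiles form a one-dimensional Whitney decomposition \citep{Whitney34}. Treating divisible moduli from the finest to the coarsest is familiar from knapsack problems \citep{PochetW95} and from harmonic difference constraints \citep{Pitchanathan24}. In those problems the moduli are fixed in advance. In a floating-point sum they depend on the unknown values, and there are exponentially many ways to assign them.

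\section{Conclusion}\label{sec:conclusion}

For single-use sums in one binary format, with interval inputs and no overflow, exact solving and optimal filtering take polynomial time for every fixed number of lanes. Under ETH the degree must grow linearly with that number. The order of summation thus affects the difficulty of verification: a feasibility question that is polynomial for left-to-right sums is NP-complete for pairwise sums.

We have not implemented the algorithm, and we have made no attempt to lower the degree of its running time, which is high. It also uses integers much wider than the analyzed format. A practical version, perhaps restricted to the zones that survive ordinary filtering, is a natural next step. Our results do not cover repeated variables, multiplications, or accumulators wider than their inputs.

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:automaton}}\label{app:automaton}

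We first study a sequence of at most $n$ regular relations from one end only. Here $n\ge1$, the sequence may be empty, and all its scales are at most a given scale $\Gamma\le2^E$. For a scale $\gamma\le\Gamma$, let $\pi_\gamma$ be the composition of the longest prefix whose scales are all at most $\gamma$. Let $M(\gamma)$ be the sum of the centers of that prefix. For $u\in\Z$ put
\[
R_\gamma(u)=\{q_\gamma(v)\mid(u,v)\in\pi_\gamma\},
\]
so that $R_\gamma(u+8\gamma)=R_\gamma(u)+16$. The \emph{window} at scale $\gamma$ is the set of integers within $128n$ of $2M(\gamma)/\gamma$.

There are $8\gamma$ residues of $u$, which is exponentially many. The next lemma shows that the extreme elements of $R_\gamma(u)$ nevertheless take few values.

\begin{lemma}\label{lem:candidates}
In polynomial time one can compute a set $C_\gamma$ of $O(n^2)$ integers with the following property. It contains the window and, for every integer $0\le u<8\gamma$, the greatest and the least element of $R_\gamma(u)$ in each residue class modulo $16$ that meets $R_\gamma(u)$.
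\end{lemma}
\begin{proof}
We treat greatest elements; least elements are symmetric. Write $\pi_\gamma=\rho_1;\dots;\rho_\ell$. For a run $X$ in the table of $\rho_j$, let $B_X=q_{\gamma_j}^{-1}(X)$. For a residue $c$ modulo $16$, let $f(j,X,c)$ be the greatest element congruent to $c$ of
\[
q_\gamma\bigl((\rho_{j+1};\dots;\rho_\ell)(B_X)\bigr),
\]
if there is one. The relation $\{(u,v)\mid u\in8\gamma_j\Z,\ v-u\in B_X\}$ is regular, with scale $\gamma_j$ and any point of $B_X$ as center. Placing it before $\rho_{j+1},\dots,\rho_\ell$, we obtain the displayed set as row $0$ of the table at scale $\gamma$. So Lemma~\ref{lem:table} computes $f$. By the same lemma each $\rho_j$ has $O(1)$ runs, so there are $O(n)$ triples $(j,X,c)$. Put into $C_\gamma$ the window and all integers within $128n$ of a number $f(j,X,c)+2M_{j-1}/\gamma$.

Let $e$ be the greatest element of $R_\gamma(u)$ in class $c$, and take a path with $t_0=u$ and $q_\gamma(t_\ell)=e$. No step has excess at most $-16\gamma$, since Lemma~\ref{lem:slide} would then produce $e+16$. If every excess is less than $32\gamma$, then $|e-2M_\ell/\gamma|\le64n+17$, and $e$ lies in the window.

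Otherwise, let $j$ be the first step with excess at least $32\gamma$. Then $|t_{j-1}-M_{j-1}|\le(32n+8)\gamma$. Let $\delta$ and $\delta'$ be $t_{j-1}$ rounded down to a multiple of $8\gamma_j$ and of $8\gamma$, respectively. Let $X$ be the maximal run that contains $q_{\gamma_j}(t_j-\delta)$ in row $q_{\gamma_j}(t_{j-1}-\delta)$ of the table of $\rho_j$. By (R1) and (R2),
\[
t_j\in B_X+\delta\subseteq\rho_j(\{t_{j-1}\}).
\]
Hence $e$ is the greatest code in class $c$ that can be reached from $B_X+\delta$ through the remaining relations. The greatest such code from $B_X+\delta'$, if there is one, is $f(j,X,c)+2\delta'/\gamma$.

As in Lemma~\ref{lem:slide}, (R3) can be applied $\gamma/\gamma_j$ times to step $j$. So $B_X$ consists of more than $\gamma/\gamma_j$ consecutive translates of one cell by multiples of $8\gamma_j$. Also, $\delta-\delta'$ is a multiple of $8\gamma_j$ in $[0,8\gamma)$. It follows that each point of $B_X+\delta$ differs by $0$ or $8\gamma$ from a point of $B_X+\delta'$, and conversely. By (R2), both greatest codes exist and they differ by at most $16$. Since $|\delta'-M_{j-1}|\le(32n+16)\gamma$, we obtain
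\[
\bigl|e-f(j,X,c)-2M_{j-1}/\gamma\bigr|\le64n+48\le128n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:half}
In polynomial time one can build a nondeterministic automaton that reads the bits of an integer $0\le u<8\Gamma$, least significant first, with the following property. Its states after the last bit are runs, and the union of those reachable on input $u$ is $R_\Gamma(u)$.
\end{lemma}
\begin{proof}
For $\gamma<\Gamma$, write $\pi_{2\gamma}=\pi_\gamma;\kappa$ and $\tau=\langle\kappa\rangle_{2\gamma}$. For a set $X$ of integers and a bit $\beta$, put
\[
\Phi_\beta(X)=\tau\bigl(q_4(X+16\beta)\bigr).
\]
Either $\kappa$ is the identity, or its first relation has scale exactly $2\gamma$ and thus satisfies (R1) at that scale. In both cases,
\begin{equation}\label{eq:rec}
R_{2\gamma}(u+8\gamma\beta)=\Phi_\beta\bigl(R_\gamma(u)\bigr).
\end{equation}

The states at scale $\gamma$ are the runs that meet the window and have both ends in $C_\gamma$. After reading three bits with value $u$, the automaton may enter any state at scale $1$ that is contained in $R_1(u)$. From a state $X$ at scale $\gamma$, on reading $\beta$, it may enter any state at scale $2\gamma$ that is contained in $\Phi_\beta(X)$. The set $R_1(u)$ is row $2u$ of the table of $\pi_1$. So Lemmas~\ref{lem:table} and~\ref{lem:candidates} make the construction polynomial. By~\eqref{eq:rec}, every state reached at scale $\gamma$ on input $u<8\gamma$ is contained in $R_\gamma(u)$. It remains to show that these states cover $R_\gamma(u)$.

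Call a set $B$ \emph{anchored} if $b-16\in B$ whenever $b\in B$ is above the window, and $b+16\in B$ whenever $b\in B$ is below it. Every state is anchored. By~\eqref{eq:slide}, so is $R_1(u)$ for $0\le u<8$.

We claim that $\Phi_\beta(X)$ is anchored at scale $2\gamma$ if $X$ is anchored at scale $\gamma$. Let $x\in X$, $x'=q_4(x+16\beta)$ and $(x',y)\in\tau$, with $y$ above the window. If
\[
y-x'-\bigl(M(2\gamma)-M(\gamma)\bigr)/\gamma\ge32n+2,
\]
then $(x',y-16)\in\tau$ by~\eqref{eq:slide}. Otherwise $x'-M(\gamma)/\gamma>96n-2$. Since $|2x'-x|\le18$, this gives
\[
x-2M(\gamma)/\gamma>192n-22\ge128n+16 .
\]
Hence $x-32\in X$. Now $q_4(x-32+16\beta)=x'-16$ and $(x'-16,y-16)\in\tau$. In both cases $y-16\in\Phi_\beta(X)$. The argument below the window is symmetric, which proves the claim.

We now use induction on the scale. The set $R_\gamma(u)$ is a union of anchored sets $B$ such that every state contained in one of them is reachable. For $\gamma=1$ the only such set is $R_1(u)$. For larger $\gamma$ they are the sets $\Phi_\beta(X)$ with $X$ reachable, by~\eqref{eq:rec} and the induction hypothesis.

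Let $y\in R_\gamma(u)$. If $y$ is in the window, then $\{y\}$ is a reachable state. If $y$ is above the window, let $e$ be the greatest element of $R_\gamma(u)$ congruent to $y$ modulo $16$. Then $e\in C_\gamma$, and $e$ lies in one of the sets $B$. Being anchored, $B$ contains the run from $e$ down to the window. This run is a reachable state, and it contains $y$. The case of $y$ below the window is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:automaton}]
The case $\ell=0$ is trivial. Otherwise, choose $j$ whose scale $\Gamma=\gamma_j$ is largest. Apply Lemma~\ref{lem:half} to the two sequences
\[
\rho_1,\dots,\rho_j\qquad\text{and}\qquad\rho_\ell^{-1},\dots,\rho_{j+1}^{-1},
\]
and call the corresponding sets $R_\Gamma$ and $R'_\Gamma$. By (R1) for $\rho_j$, the points reachable from $u$ through the first sequence form a union of $\Gamma$-cells. Therefore $(u,v)\in\pi$ if and only if $R_\Gamma(u)$ meets $R'_\Gamma(v)$.

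Write $u=u_0+8\Gamma u_1$ and $v=v_0+8\Gamma v_1$ with $0\le u_0,v_0<8\Gamma$. Run the two automata in parallel on $u_0$ and $v_0$, reaching runs $X$ and $Y$. It remains to check that $X+16u_1$ meets $Y+16v_1$. For fixed $X$ and $Y$, this says that $u_1-v_1$ lies in an explicit, possibly empty, interval. An automaton of polynomial size checks this on the remaining bits.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

For $t\ne0$ put $e(t)=\lfloor\log_2|t|\rfloor$, and let $\Delta=p+3$. Let $H$ be a finite set of natural numbers that contains $0$. A gap between consecutive elements of $H$ is \emph{long} if it is at least $\Delta$. The long gaps divide $H$ into \emph{clusters}. A \emph{rescaling} is an increasing integer-valued map $\varphi$ on $H$ that fixes $0$, keeps the long gaps long, and preserves the lengths of all other gaps. Its inverse is again a rescaling.

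A rescaling sends a float $t$ with $e(t)\in H$ to $t\,2^{\varphi(e(t))-e(t)}$, and sends $0$ to $0$. This preserves order. The image has at most $p$ significant bits, and it is an integer, because the first cluster does not move and the other clusters stay at or above $\Delta$.

It also preserves any equation $c=[a+b]_r$ whose nonzero terms have their exponents in $H$. This is clear if one of $a,b,c$ is zero. Otherwise assume that $|a|\ge|b|$. Then $|e(c)-e(a)|\le p$, so $e(a)$ and $e(c)$ lie in one cluster. On integers, $[\cdot]_r$ agrees with rounding to $p$ significant bits, which commutes with multiplication by powers of two. This settles the case in which $e(b)$ lies in the same cluster. If it lies in a lower cluster, then $|b|<2^{e(a)-p-2}$ both before and after rescaling. In that case the rounded sum depends only on $a$ and on the sign of $b$.

Let $V$ be the number of nodes. Let $H_0$ consist of $0$, $p+E-1$ and the exponents of all nonzero endpoints in the constraint. Let $\varphi_0$ shorten every gap of $H_0$ that exceeds $(V+1)\Delta$ to exactly that length. Apply $\varphi_0$ to all endpoints, and define the new value $E'$ by $p+E'-1=\varphi_0(p+E-1)$. Then $0\le E'=N^{O(1)}$.

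A solution of either constraint introduces at most $V$ further exponents. They cut each altered gap into at most $V+1$ parts, of which at least one is long. Keep the parts that are not long, give length $\Delta$ to all long parts but one, and let that one take up the remainder of the corresponding gap in the other constraint. The remainder is at least $\Delta$. This extends $\varphi_0$, or its inverse, to a rescaling that carries the solution to a solution of the other constraint.\qed

\end{document}
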